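\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mon}{\bm{\mu}^{\rhd}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The exact order of the error in the monotone law of rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constants and for all success probabilities $p_1,\dots,p_n$, the $1$-Wasserstein distance between a monotone convolution of Bernoulli distributions and the monotone Poisson distribution with the same mean $\lambda$. A bound of Le Cam type, $C_\lambda\sum p_k^2$, holds for the tensor and Boolean convolutions. We show that for the monotone convolution it fails at every intensity $\lambda>0$ except one, $\lambda_*=0.7376\ldots$, where it holds. The worst-case loss is a logarithm, and we find its sharp coefficient. If the constant must be independent of $\lambda$, the best exponent of $p_k$ is $3/2$. For $n$ equal probabilities $p$, the error has order $p\log(1+\sqrt{np})$.
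\end{abstract}

\maketitle

\section{Introduction}
The law of rare events says that a sum of many independent Bernoulli variables with small success probabilities $p_1,\dots,p_n$ is nearly Poisson. Tensor, free, Boolean and monotone independence each have a version of this law, with their own Poisson distribution. In each case one may ask whether the error is controlled by $\sum p_k^2$, the amount by which the two variances differ.\\

\noindent We answer this question for monotone independence, by proving upper and lower bounds in the $1$-Wasserstein distance that match for all $p_1,\dots,p_n$. The error is comparable to a sum of two explicit terms. For a fixed intensity $\lambda=\sum p_k$, the first has order $\sum p_k^2$. The second is
\[
\sum_{k=1}^n p_k^2\log\frac{\lambda}{p_k+\cdots+p_n},
\]
multiplied by the absolute value of the second derivative of the monotone Poisson density at the point $1$. That derivative vanishes for exactly one intensity. At every other intensity, placing a relatively large probability at the end of the sequence costs a logarithm.\\

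\noindent\textit{Historical Overview}\\
In the classical setting, the bound $\sum p_k^2$ in total variation is due to Le Cam~\cite{LC}, and Barbour and Hall~\cite{BH} showed that the exact order is $\min(1,\lambda^{-1})\sum p_k^2$. Gaxiola and Jaramillo~\cite{GJ} recently obtained the Wasserstein bounds
\begin{equation}\label{eq:GJ}
\sum_{k=1}^np_k^2,\qquad \frac{2}{1+\lambda}\sum_{k=1}^np_k^2,\qquad 3\sum_{k=1}^np_k^{3/2}
\end{equation}
for the tensor, Boolean and free convolutions, respectively. Their abstract also names the monotone convolution, but their theorems do not cover it. Our results show how far \eqref{eq:GJ} can be carried over to this remaining case. A bound of the third form holds, and its exponent is optimal. A bound of the first or second form is false for every $\lambda\ne\lambda_*$, even if the constant depends on $\lambda$ and $\max p_k$ tends to zero.\\

\noindent The qualitative monotone law of rare events is due to Muraki~\cite{M1}, and Belton~\cite{Be} described the limit distribution through the Lambert function. Weak limits of monotone triangular arrays are studied in~\cite{FHS,SH}. For the monotone central limit theorem, rates were obtained by Arizmendi, Salazar and Wang~\cite{ASW} and by Arizmendi, Banna and Tseng~\cite{ABT}. We know of no earlier two-sided estimate in the monotone Poisson regime.\\

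\noindent Our proof starts from a Lindeberg interpolation, as in \cite{ABT} and in the free case of \cite{GJ}. Estimating each replacement by its Wasserstein cost would lose a logarithm even for equal probabilities. We therefore isolate the singular part of each replacement, which lives near the point $1$, and prove that the later Bernoulli factors make Lipschitz test functions nearly affine there.\\

\noindent Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. The estimates for a single replacement and for the test functions are established in the appendix.

\section{Preliminaries}\label{sec:prelim}
The letters $c,C$ denote positive absolute constants that may change from line to line. The constants implicit in $O(\cdot)$ and $\asymp$ are also absolute, unless a subscript indicates otherwise. We write $\nu(f):=\int f\,d\nu$, $\C^+$ for the upper half-plane, and
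\[
w(u):=\sqrt u+u.
\]
All probability measures to be convolved have compact support.

\subsection{The Wasserstein distance}
Following \cite{GJ}, let $d_{W^1}(\gamma,\nu)$ be the infimum of $\tau[|b-a|]$ over self-adjoint elements $a,b$ with laws $\gamma,\nu$ in a tracial $C^*$-probability space. It equals the classical distance:
\begin{equation}\label{eq:dual}
d_{W^1}(\gamma,\nu)=\sup\{|\gamma(f)-\nu(f)|\ ;\ f\text{ is $1$-Lipschitz}\}.
\end{equation}
Indeed, classical couplings and Kantorovich duality give ``$\le$''. For the converse, traciality gives $\tau[f(b)-f(a)]=\int_0^1\tau[f'(a+t(b-a))(b-a)]\,dt$ for polynomials, hence for $f\in C^1$, and the integrand is bounded by $\|f'\|_\infty\tau[|b-a|]$. The analogous fact for the quadratic distance is in \cite{BV}.

\subsection{Monotone convolution}
Let $G_\nu(z):=\int(z-x)^{-1}\nu(dx)$ and $F_\nu:=1/G_\nu$. The monotone convolution \cite{M2} is characterized by
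\[
F_{\gamma\rhd\nu}=F_\gamma\circ F_\nu\quad\text{on }\C^+.
\]
It is associative but not commutative, and it adds means and variances. The measure $\nu^x:=\delta_x\rhd\nu$ has Cauchy transform $1/(F_\nu-x)$. Setting $T_\nu f(x):=\nu^x(f)$, we have
\[
(\gamma\rhd\nu)(f)=\gamma(T_\nu f),\qquad T_{\gamma\rhd\nu}=T_\gamma T_\nu.
\]
These Markov kernels are studied in \cite{LM,FHS}. The next identity is a rank-one form of the divided-difference formulas of operator perturbation theory. As usual, $f[x_0,\dots,x_j]$ denotes a divided difference. We call the numbers $f[x_0,x_1]$, for distinct $x_0,x_1\in I$, the \emph{slopes} of $f$ on $I$.

\begin{lemma}\label{lem:dd}
For smooth $f$ and distinct real numbers $x_0,\dots,x_j$,
\[
(T_\nu f)[x_0,\dots,x_j]=\int f[u_0,\dots,u_j]\,\nu^{x_0}(du_0)\cdots\nu^{x_j}(du_j).
\]
In particular, $T_\nu$ preserves the class of $1$-Lipschitz functions and the class of convex $1$-Lipschitz functions.
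\end{lemma}
\begin{proof}
For $f(u)=1/(z-u)$, both sides equal $\prod_i(F_\nu(z)-x_i)^{-1}$. Expanding at $z=\infty$ gives the identity for polynomials, and approximation in $C^j$ on a compact interval gives it for smooth $f$. The last claim follows from the cases $j=1,2$ and mollification.
\end{proof}

\subsection{Monotone Poisson distribution}
Put
\[
h(z):=z-1-\log z,
\]
with the principal logarithm. The monotone Poisson distributions $(\Pi_t)_{t\ge0}$ form the $\rhd$-semigroup for which $\Phi_t:=F_{\Pi_t}$ solves $\partial_t\Phi_t=-\Phi_t/(\Phi_t-1)$ with $\Phi_0(z)=z$. Thus $\Pi_t$ has mean and variance $t$, and $h(\Phi_t(z))=h(z)-t$. By \cite[Lemma 2.3]{Be},
\begin{equation}\label{eq:law}
\Pi_t(dx)=e^{-t}\delta_0(dx)+\varphi(t-h(x))\,\mathbf 1_{\{x>0\}}\,dx.
\end{equation}
Here $\varphi(u)=0$ for $u\le0$. For $u>0$, $\varphi(u)=-\pi^{-1}\operatorname{Im}(1/\omega)$, where $\omega=-W_{-1}(-e^{u-1})$ is the solution in $\C^+$ of $h(\omega)=-u$. Writing $\omega=\theta\cot\theta+i\theta$ gives the parametrization
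\begin{equation}\label{eq:param}
u=1-\theta\cot\theta+\log\frac{\theta}{\sin\theta},\qquad \varphi(u)=\frac{\sin^2\theta}{\pi\theta},\qquad 0<\theta<\pi.
\end{equation}
We have $du/d\theta=|\omega-1|^2/\theta>0$, and $d\varphi/d\theta$ vanishes exactly when $\theta\cot\theta=1/2$. This equation has the single solution $\theta_*=1.1655\ldots$, so the only zero of $\varphi'$ in $(0,\infty)$ is
\begin{equation}\label{eq:star}
\lambda_*:=\frac12+\log\frac{\theta_*}{\sin\theta_*}=0.7376\ldots
\end{equation}
Since $h(1)=h'(1)=0$ and $h''(1)=1$, the second derivative at $1$ of the density of $\Pi_\lambda$ is $-\varphi'(\lambda)$.

The behavior of $h$ at $1$ and at infinity gives $|\omega|\asymp1+u$ and $|\omega-1|\asymp w(u)$. The first two derivatives of $1/\omega$ with respect to $u$ are $1/(\omega(\omega-1))$ and $(2\omega-1)/(\omega(\omega-1)^3)$. Hence, for $u>0$,
\begin{equation}\label{eq:phi}
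\varphi(u)\le C\min(\sqrt u,u^{-2}),\qquad |\varphi'(u)|\le\frac{C}{(1+u)w(u)},\qquad|\varphi''(u)|\le\frac{C}{w(u)^3}.
\end{equation}
In particular, $\varphi$ is absolutely continuous on $\R$.

\subsection{Bernoulli distributions}
For $0<p\le1$, let $\beta_p:=(1-p)\delta_0+p\delta_1$ and $B_p:=F_{\beta_p}$. With $v:=p/(z-1+p)$,
\[
B_p(z)=\frac{z(z-1)}{z-1+p}=z(1-v)=z-p-(1-p)v.
\]
It follows that
\begin{equation}\label{eq:abel}
h(B_p(z))=h(z)-p+e_p(z),\qquad e_p(z):=pv-v-\log(1-v),
\end{equation}
for $z\in\C^+$ and for $z\in(0,1-p)\cup(1,\infty)$. The latter set is where $B_p$ is positive. The function $h$ thus plays the part that $z^2$ plays in the monotone central limit theorem. For $x=1+y>0$ with $|y|\ge4p$, direct computation gives
\begin{equation}\label{eq:e}
e_p(x)=\frac{p^2}{2y^2}+O\Big(\frac{p^2}{|y|}+\frac{p^3}{|y|^3}\Big),\qquad e_p'(x)=-\frac{p^2x}{y(y+p)^2}.
\end{equation}

\section{Main results}\label{sec:main}
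Let $p_1,\dots,p_n\in(0,1]$ and $\mon:=\beta_{p_1}\rhd\cdots\rhd\beta_{p_n}$. We write
\[
s_k:=p_1+\cdots+p_k,\qquad r_k:=p_k+\cdots+p_n,\qquad\lambda:=s_n,\qquad\Lambda:=\min(\lambda,1).
\]

\subsection{Monotone law of rare events}
\begin{theorem}\label{thm:main}
For every $n\ge1$ and all $p_1,\dots,p_n\in(0,1]$,
\begin{equation}\label{eq:main}
d_{W^1}(\mon,\Pi_\lambda)\asymp\sum_{k=1}^n\frac{p_k^2}{\sqrt\Lambda+s_k}+|\varphi'(\lambda)|\sum_{k=1}^np_k^2\log\frac{\lambda}{r_k},
\end{equation}
where $\varphi$ is given by \eqref{eq:param} and the implicit constants are absolute.
\end{theorem}

\begin{corollary}\label{cor:cases}
\leavevmode
\begin{enumerate}
\item We always have $d_{W^1}(\mon,\Pi_\lambda)\le C\sum_kp_k^{3/2}$. No bound of this form with an absolute constant holds for an exponent larger than $3/2$.
\item If $p_1\ge\cdots\ge p_n$, the second term in \eqref{eq:main} can be omitted.
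\item For all $n\ge1$ and $0<p\le1$,
\[
d_{W^1}(\beta_p^{\rhd n},\Pi_{np})\asymp p\log(1+\sqrt{np}).
\]
\end{enumerate}
\end{corollary}

\subsection{Failure of Le Cam's inequality}
At a fixed intensity we can identify the worst case, including its leading constant. Define
\[
M_\lambda(\varepsilon):=\sup\Big\{d_{W^1}(\mon,\Pi_\lambda)\ ;\ n\ge1,\ \sum_{k=1}^np_k=\lambda,\ \sum_{k=1}^np_k^2\le\varepsilon\Big\}.
\]

\begin{theorem}\label{thm:worst}
Fix $\lambda>0$. As $\varepsilon\to0$,
\[
M_\lambda(\varepsilon)=\frac{|\varphi'(\lambda)|}{2}\,\varepsilon\log\frac1\varepsilon+O_\lambda(\varepsilon).
\]
An inequality $d_{W^1}(\mon,\Pi_\lambda)\le C_\lambda\sum_kp_k^2$ holds for all sequences with sum $\lambda$ if and only if $\lambda$ is the number $\lambda_*$ in \eqref{eq:star}.
\end{theorem}

\begin{remark}
The sequences used for the lower bound consist of many very small equal probabilities, followed by one probability close to $\sqrt\varepsilon$. By Corollary~\ref{cor:cases}(2), moving that last factor to the front reduces the error to $O_\lambda(\varepsilon)$. The logarithm is therefore an effect of the order of the factors.
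\end{remark}

\section{Proofs}\label{sec:proofs}
We abbreviate $W:=d_{W^1}(\mon,\Pi_\lambda)$ and
\[
S:=\sum_{k}p_k^2,\qquad A:=\sum_{k}\frac{p_k^2}{\sqrt\Lambda+s_k},\qquad N:=\sum_{k}p_k^2\log\frac\lambda{r_k}.
\]
Since $\sqrt\Lambda+s_k\le w(\lambda)$, the bound on $\varphi'$ in \eqref{eq:phi} gives
\begin{equation}\label{eq:absorb}
|\varphi'(\lambda)|\,S\log(2\lambda/\Lambda)\le CS/w(\lambda)\le CA.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\leavevmode\\

\noindent\textit{Step I: interpolation}\\
Let $f$ be $1$-Lipschitz, and put
\[
g_k:=T_{\beta_{p_{k+1}}}\cdots T_{\beta_{p_n}}f,\qquad \Delta_k:=\Pi_{s_{k-1}}\rhd\beta_{p_k}-\Pi_{s_k},
\]
with $g_n=f$ and $s_0=0$. Each $g_k$ is $1$-Lipschitz by Lemma~\ref{lem:dd}. Telescoping along the measures $\Pi_{s_k}\rhd\beta_{p_{k+1}}\rhd\cdots\rhd\beta_{p_n}$ gives
\[
\mon(f)-\Pi_\lambda(f)=\sum_{k=1}^n\Delta_k(g_k).
\]
Set $L_k:=\sqrt{s_k\wedge1}$ and
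\[
J_k:=\int_{p_k/L_k}^{L_k}\frac{g_k(1+y)+g_k(1-y)-2g_k(1)}{y^2}\,dy.
\]
Lemma~\ref{lem:step} states that
\begin{equation}\label{eq:onestep}
\Delta_k(g_k)=-\tfrac12\varphi'(s_k)p_k^2J_k+O\big(p_k^2/w(s_k)\big).
\end{equation}
We will show that only the indices in $\mathcal F:=\{k\ ;\ r_k\le\Lambda/2\}$ can contribute more than $O(A)$. More precisely,
\begin{equation}\label{eq:expansion}
\mon(f)-\Pi_\lambda(f)=-\frac{\varphi'(\lambda)}2\sum_{k\in\mathcal F}p_k^2J_k+O(A).
\end{equation}

Put $\hat r_k:=r_k\wedge1$ and $m_k:=\max\{p_j\ ;\ j\ge k,\ s_j\le s_k+2\}$. We claim that, for $R\ge\sqrt{m_k}$,
\begin{equation}\label{eq:slopes}
\text{any two slopes of $g_k$ on $[1-R,1+R]$ differ by at most }C\min\big(1,R/\sqrt{\hat r_k}\big).
\end{equation}
The bound $2$ is trivial. It proves the claim if $m_k\ge t_0\hat r_k/4$, where $t_0\le1/4$ is the constant of Lemma~\ref{lem:reg}. Otherwise $p_k<\hat r_k/4$, so there is a first $j>k$ with $t:=s_j-s_k\ge t_0\hat r_k/2$. Then $s_j\le s_k+2$, so $p_{k+1},\dots,p_j\le m_k$ and $t\le t_0$. Lemma~\ref{lem:reg}, applied to these factors and the function $g_j$, proves \eqref{eq:slopes}.

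Taking $R=y+\sqrt{m_k}$, we obtain
\begin{equation}\label{eq:second}
|g_k(1+y)+g_k(1-y)-2g_k(1)|\le Cy\min\Big(1,\frac{y+\sqrt{m_k}}{\sqrt{\hat r_k}}\Big),\qquad y>0.
\end{equation}
Integration gives
\begin{equation}\label{eq:J}
|J_k|\le C\log\Big(1+\frac{L_k}{\sqrt{\hat r_k}}\Big)+C\min\Big(1,\sqrt{\frac{m_k}{\hat r_k}}\Big)\log\frac{L_k^2}{p_k}.
\end{equation}

\noindent\textit{Step II: the indices with $s_k<\Lambda/2$}\\
For these indices, $\hat r_k\ge\Lambda/2$ and $m_k\le m:=\max\{p_j\ ;\ s_j\le3\}$. Note that $m^2/\sqrt\Lambda\le4A$, because $s_j\le3$ implies $s_j\le3\sqrt\Lambda$.

By Lemma~\ref{lem:step}, apart from an atom at $0$ of size at most $p_k^2$, the measure $\Delta_k$ is supported in $[1-R,1+R]$, where $R:=C_0\sqrt{s_k}+\sqrt m\ge L_k$. Subtracting an affine function from $g_k$ changes neither $\Delta_k(g_k)$ nor $J_k$. By \eqref{eq:slopes}, we can do so in such a way that the result is $2$-Lipschitz on $\R$ and $CR/\sqrt\Lambda$-Lipschitz on $[1-R,1+R]$. We then extend its restriction to this interval by constants on each side. This leaves $J_k$ unchanged and alters its $\Delta_k$-integral by at most $2p_k^2$. Applying Lemma~\ref{lem:step} to the new function, and using \eqref{eq:phi} and \eqref{eq:J}, we get
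\[
|\Delta_k(g_k)|\le2p_k^2+\frac{Cp_k^2}{\sqrt{s_k}}\Big(\frac R{\sqrt\Lambda}+|J_k|\Big)\le\frac{Cp_k^2}{\sqrt\Lambda}\Big(1+\sqrt{\frac m{s_k}}\log\frac{es_k}{p_k}\Big).
\]
By Lemma~\ref{lem:sum}, these terms add up to at most
\[
\frac{C}{\sqrt\Lambda}\Big(m^2+\sum_{s_k<\Lambda/2}p_k^2\Big)\le CA.
\]

\noindent\textit{Step III: the indices with $s_k\ge\Lambda/2$}\\
Here $w(s_k)\ge c(\sqrt\Lambda+s_k)$, so the remainders in \eqref{eq:onestep} add up to $O(A)$. The numbers $L_k^2$, $m_k$ and $\hat r_k$ are at most $\Lambda$, and
\[
\log\frac\Lambda{p_k}\le2\log\frac\Lambda{m_k}+\frac{m_k^2}{\Lambda p_k},\qquad \min\Big(1,\sqrt{\frac{m_k}{\hat r_k}}\Big)\log\frac\Lambda{m_k}\le\log\frac{e\Lambda}{\hat r_k}.
\]
Thus \eqref{eq:J} yields
\begin{equation}\label{eq:Jlate}
p_k^2|J_k|\le Cp_k^2\log\frac{e\Lambda}{\hat r_k}+\frac{Cp_km_k^2}{\Lambda}.
\end{equation}
Each $m_k$ equals $p_j$ for some $j$ with $s_k\le s_j\le s_k+2\Lambda$, and then $w(s_k)\ge c(\sqrt\Lambda+s_j)$. For a given $j$, the corresponding $p_k$ add up to at most $3\Lambda$. Hence
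\begin{equation}\label{eq:local}
\sum_{s_k\ge\Lambda/2}\frac{p_km_k^2}{\Lambda w(s_k)}\le CA.
\end{equation}
If $k\notin\mathcal F$, the logarithm in \eqref{eq:Jlate} is bounded. Since $|\varphi'(s_k)|\le C/w(s_k)$, such indices contribute $O(A)$. Every $k\in\mathcal F$ satisfies $s_k\ge\lambda-r_k\ge\lambda/2$, and \eqref{eq:phi} gives
\[
|\varphi'(s_k)-\varphi'(\lambda)|\le\frac{Cr_k}{w(s_k)^3}\le\frac{r_k}{\Lambda}\cdot\frac{C}{w(s_k)}.
\]
As $u\log(e/u)\le1$ on $(0,1]$, it follows from \eqref{eq:Jlate} and \eqref{eq:local} that replacing $\varphi'(s_k)$ by $\varphi'(\lambda)$ on $\mathcal F$ costs $O(A)$. This proves \eqref{eq:expansion}.

Finally, insert \eqref{eq:Jlate} in \eqref{eq:expansion}. Using $|\varphi'(\lambda)|\le C/w(s_k)$, \eqref{eq:local}, \eqref{eq:absorb} and \eqref{eq:dual}, we obtain the upper bound
\[
W\le C\big(A+|\varphi'(\lambda)|N\big).
\]

\noindent\textit{Step IV: the logarithmic lower bound}\\
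Take $f(x)=|x-1|$. By Lemma~\ref{lem:dd}, each $g_k$ is convex, so the integrand of $J_k$ is nonnegative. Let $k\in\mathcal F$ and $t:=r_k-p_k$. The number $g_k(x)$ is the integral of $f$ against a law with mean $x+t$ and variance at most $t$. Hence $|g_k-f|\le t+\sqrt t\le2\sqrt{r_k}$. Since $p_k/L_k\le\sqrt{r_k}\le\sqrt{\Lambda/2}\le L_k$,
\[
J_k\ge\int_{\sqrt{r_k}}^{\sqrt{\Lambda/2}}\frac{2y-8\sqrt{r_k}}{y^2}\,dy\ge\log\frac{\Lambda}{2r_k}-8.
\]
For $k\notin\mathcal F$ the last expression is negative. Therefore
\[
\sum_{k\in\mathcal F}p_k^2J_k\ge N-S\big(\log(2\lambda/\Lambda)+8\big),
\]
and \eqref{eq:expansion} and \eqref{eq:absorb} give
\begin{equation}\label{eq:lowN}
W\ge\tfrac12|\varphi'(\lambda)|N-CA.
\end{equation}

\noindent\textit{Step V: the lower bound $W\ge cA$}\\
For $u>0$, let $b(u)>1$ solve $h(b(u))=u$. Then
\[
b(u)-1\asymp w(u),\qquad b'(u)=\frac{b(u)}{b(u)-1}\asymp1+u^{-1/2}.
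\]
Given $a\ge0$, set $z=z_n:=b(\lambda+a)$ and $z_{k-1}:=B_{p_k}(z_k)$. For $x>1$, we have $e_p(x)\ge pv+v^2/2>0$. If also $h(x)\ge p$, then $(x-1)^2\ge2p$, and so
\[
B_p(x)-1=\frac{(x-1)^2-p}{x-1+p}>0.
\]
Backward induction using \eqref{eq:abel} now shows that $z_k>1$ for all $k$, and that
\[
a+s_k\le h(z_k)\le a+s_k+E,\qquad F_{\mon}(z)=z_0=b(a+E),\qquad E:=\sum_ke_{p_k}(z_k).
\]
As $a\ge0$ is arbitrary, the rational function $G_{\mon}$ has no pole in $[b(\lambda),\infty)$. Thus $\mon$, like $\Pi_\lambda$, is supported in $(-\infty,b(\lambda)]$.

Choose $a:=\lambda$ if $\lambda\le1$, and $a:=\max(1,A)$ otherwise. In both cases,
\[
\sqrt\Lambda\,a\ge A,\qquad a\wedge1=\Lambda,\qquad z-b(\lambda)\ge c\,w(a).
\]
Also $\Phi_\lambda(z)=b(a)$. On $(-\infty,b(\lambda)]$, the function $x\mapsto1/(z-x)$ has Lipschitz constant $(z-b(\lambda))^{-2}$. Consequently,
\[
W\ge c\,w(a)^2\Big(\frac1{b(a)}-\frac1{b(a+E)}\Big)\ge c\,w(a)^2\,\frac{1+a^{-1/2}}{(1+a)^2}\,(E\wedge a)\ge c\sqrt\Lambda\,(E\wedge a).
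\]
If $E\ge a$, this gives $W\ge cA$. If $E<a$, then $z_k-1+p_k\le Cw(s_k+a)$, so
\[
E\ge c\sum_kp_k^2\Big(\frac1{w(s_k+a)}+\frac1{w(s_k+a)^2}\Big).
\]
For $\lambda\le1$, we conclude that $\sqrt\Lambda\,E\ge cS/\sqrt\lambda\ge cA$. For $\lambda>1$, we get $E\ge c\sum_kp_k^2/(s_k+a)$, which is at least $cA$ when $A\le3$. When $A>3$, we have $a=A$, and the indices with $s_k\le a$ contribute at most $\log(1+a)\le A/2$ to $A$. The other indices satisfy $s_k+a\le2s_k$, so again $E\ge cA$.

Thus $W\ge cA$ in every case. By \eqref{eq:lowN}, also $|\varphi'(\lambda)|N\le CW$, which completes the proof.\qed

\subsection{Proof of Corollary \ref{cor:cases}}
Since $p_k\le\Lambda$, we have $A\le\sum p_k^{3/2}$. Moreover, $|\varphi'(\lambda)|\le C/\sqrt\lambda$ and $\log(\lambda/r_k)\le\sqrt{\lambda/p_k}$. This proves the bound in (1). For $n=1$, Theorem~\ref{thm:main} gives $W\asymp p_1^{3/2}$, so the exponent is optimal.

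For (2), let $P(u):=p_k$ on $(s_{k-1},s_k]$. This function is nonincreasing, and $r_k\ge\lambda-u$ on the same interval. By Chebyshev's integral inequality,
\[
N\le\int_0^\lambda P(u)\log\frac\lambda{\lambda-u}\,du\le\int_0^\lambda P(u)\,du=S.
\]
Now apply \eqref{eq:absorb}.

For (3), use (2). Since $p\le\sqrt\Lambda$, comparison with an integral gives
\[
A\asymp p\log(1+\lambda/\sqrt\Lambda)\asymp p\log(1+\sqrt\lambda).
\]
This is the stated order.\qed

\subsection{Proof of Theorem \ref{thm:worst}}
Assume that $m:=\sqrt\varepsilon\le\Lambda/2$ and $S\le\varepsilon$. Then $A=O_\lambda(\varepsilon)$, and $m_k\le m$ for every $k$. Let $k\in\mathcal F$. The interval of integration in $J_k$ is contained in $[p_k,1]$. On $[m,1]$, we bound the integrand by $2/y$. On $[p_k,m]$, we use \eqref{eq:second} and $y\le\sqrt m$. This gives
\[
|J_k|\le\log\frac1\varepsilon+C\min\Big(1,\sqrt{\frac m{r_k}}\Big)\log\frac m{p_k}\le\log\frac1\varepsilon+C\sqrt{\frac m{r_k}}\log\frac{er_k}{p_k},
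\]
where for $r_k<m$ we used $\log(m/r_k)\le\sqrt{m/r_k}$. Lemma~\ref{lem:sum}, applied to $p_n,\dots,p_1$, yields
\[
\sum_{k\in\mathcal F}p_k^2|J_k|\le\varepsilon\log(1/\varepsilon)+C\varepsilon.
\]
The upper bound on $M_\lambda(\varepsilon)$ follows from \eqref{eq:expansion}.

For the lower bound, fix $0<p<\sqrt\varepsilon$ and take
\[
p_1=\cdots=p_{n-1}=\frac{\lambda-p}{n-1},\qquad p_n=p,
\]
with $n$ so large that $S\le\varepsilon$. Then $n\in\mathcal F$. For $f(x)=|x-1|$, all $J_k$ are nonnegative and $J_n=\log(\Lambda^2/p^2)$. By \eqref{eq:expansion},
\[
M_\lambda(\varepsilon)\ge\tfrac12|\varphi'(\lambda)|\,p^2\log(\Lambda^2/p^2)-C\varepsilon/\sqrt\Lambda.
\]
Letting $p\uparrow\sqrt\varepsilon$ completes the proof of the asymptotic formula. This formula rules out a bound $C_\lambda S$ whenever $\varphi'(\lambda)\ne0$. At $\lambda=\lambda_*$, Theorem~\ref{thm:main} gives $W\asymp S$.\qed

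\appendix
\section{Technical lemmas}

The first lemma describes the effect of a single replacement.

\begin{lemma}\label{lem:step}
Let $0<p\le1$ and $s\ge p$. Put $\Delta:=\Pi_{s-p}\rhd\beta_p-\Pi_s$, $L:=\sqrt{s\wedge1}$ and $\ell:=p/L$. For every $1$-Lipschitz function $g$,
\[
\Delta(g)=-\frac{\varphi'(s)p^2}{2}\int_\ell^L\frac{g(1+y)+g(1-y)-2g(1)}{y^2}\,dy+O\Big(\frac{p^2}{w(s)}\Big).
\]
Moreover, $|\Delta(\{0\})|\le p^2$. If $s\le1$, then $\Delta$ is supported in $\{0\}\cup[1-C_0\sqrt s,1+C_0\sqrt s]$ for an absolute constant $C_0\ge1$.
\end{lemma}

\begin{proof}
The measure $\beta_p^\xi$ gives mass $1/B_p'(x)$ to each solution $x$ of $B_p(x)=\xi$. A change of variables in \eqref{eq:law} therefore gives
\[
\Pi_{s-p}\rhd\beta_p=e^{p-s}\beta_p+\varphi\big(s-p-h(B_p(x))\big)\mathbf 1_{\{B_p(x)>0\}}\,dx.
\]
Hence $|\Delta(\{0\})|=e^{p-s}|1-p-e^{-p}|\le e^{p-s}p^2$. The support claim holds because $h(\xi)\le s\le1$ forces $|\xi-1|\le C\sqrt s$, while $|B_p(x)-x|\le2\sqrt p$ whenever $|x-1|\ge2\sqrt p$.

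Write $y=x-1$. We may assume that $g(1)=0$, so that $|g(x)|\le|y|$. The atom at $1$ then contributes nothing, and the atom at $0$ contributes $O(p^2/w(s))$. Let $D$ be the density of the remaining part of $\Delta$. By \eqref{eq:abel},
\[
D=\varphi(s-h-e_p)-\varphi(s-h)\qquad\text{on }(0,\infty)\setminus[1-p,1].
\]
Note that $p\le\ell\le L\le1$. For a large absolute constant $K$, partition $(0,\infty)$ into
\[
I_1:=\{|y|<K^2\ell\},\qquad I_2:=\{K^2\ell\le|y|\le L/K\},\qquad I_4:=\{y>K^2\},
\]
and the remaining set $I_3$. Some of these sets may be empty. Once $K$ is fixed, the constants may depend on it.\\

\noindent\textit{The set $I_1$.} If $s\le1$, both densities are at most $C\sqrt s$. Thus $\int_{I_1}|gD|\le C\ell^2\sqrt s=Cp^2/\sqrt s$.

If $s>1$, then $\ell=p$, and it suffices to show that both measures give $I_1$ a mass of at most $Cp/s$. For $\Pi_s$, this follows from $\varphi(s-h)\le C(1+h)/s$ and $\int_{I_1}(1+h)\le Cp$. For the other measure, observe that $|v|\ge c$ on $I_1$, so that
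\[
pB_p'(x)=p+(1-p)v^2\ge c\big(1+(1-p)^2v^2\big)\ge c\big(1+B_p(x)^2\big).
\]
Therefore $\beta_p^\xi(I_1)\le Cp/(1+\xi^2)$. Since $\Pi_{s-p}$ has mean and variance $s-p$, Chebyshev's inequality gives $\int(1+\xi^2)^{-1}\Pi_{s-p}(d\xi)\le C/s$, as required.\\

\noindent\textit{The set $I_2$.} Here $h\le y^2$ and $|e_p|\le Cp^2/y^2$, with $C$ independent of $K\ge2$. So $h+|e_p|\le s/2$ if $K$ is large. By \eqref{eq:phi},
\[
D=-\varphi'(s)e_p+O\big(|e_p|(h+|e_p|)/w(s)^3\big).
\]
Together with \eqref{eq:e}, this gives
\[
\Big|D+\frac{\varphi'(s)p^2}{2y^2}\Big|\le\frac{C}{w(s)}\Big(\frac{p^2}{|y|}+\frac{p^3}{|y|^3}\Big)+\frac C{w(s)^3}\Big(p^2+\frac{p^4}{y^4}\Big).
\]
Multiply by $|y|$ and integrate over $I_2$. Since $p/\ell=L\le\min(1,w(s))$, the result is $O(p^2/w(s))$. Furthermore, $\int_{I_2}g(x)y^{-2}dx$ differs from the integral in the statement by at most $6\log K$. As $|\varphi'(s)|\le C/w(s)$, the set $I_2$ produces the main term with an admissible error.\\

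\noindent\textit{The set $I_3$.} On $I_3\cup I_4$, we have $y^2\ge Kp$ and $|y|\ge K^2p$. Since $h'=y/x$, formula \eqref{eq:e} gives $-16/K^2\le e_p'/h'\le0$ there. Set $H_\alpha:=h+\alpha e_p$ for $0\le\alpha\le1$. If $K$ is large, then on $I_3\cup I_4$,
\[
\frac12\le\frac{H_\alpha'}{h'}\le1,\qquad D=-e_p\int_0^1\varphi'(s-H_\alpha)\,d\alpha.
\]
The set $I_3$ consists of at most two intervals. On it, $|e_p|\le Cp^2/L^2\le CL^2$, and
\[
|y|\le2x|H_\alpha'|\le Ce^{-H_\alpha}|H_\alpha'|,
\]
because $x=e^{x-1}e^{-h(x)}$ and $x\le K^2+1$. Substituting $u=H_\alpha(x)$, we obtain
\[
\int_{I_3}|gD|\le\frac{Cp^2}{L^2}\int_{-CL^2}^se^{-u}|\varphi'(s-u)|\,du.
\]
By \eqref{eq:phi}, the last integral is $O(\sqrt s)$ for $s\le1$ and $O(1/s)$ for $s>1$. The contribution of $I_3$ is therefore $O(p^2/w(s))$.\\

\noindent\textit{The set $I_4$.} Here $H_\alpha'\asymp1$, $|H_\alpha''|\le C/x^2$, $|e_p|\le Cp^2/x$ and $|e_p'|\le Cp^2/x^2$. Hence $Q_\alpha:=ge_p/H_\alpha'$ satisfies $|Q_\alpha|\le Cp^2$ and $|Q_\alpha'|\le Cp^2/x$ almost everywhere. We integrate by parts in
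\[
\int_{I_4}gD=\int_0^1\int_{I_4}Q_\alpha\,\partial_x\big[\varphi(s-H_\alpha)\big]\,dx\,d\alpha.
\]
The boundary term at $x=K^2+1$ is $O(p^2/(1+s))$, and the one at infinity vanishes. Since $1+|H_\alpha|\le Cx$, the remaining term is at most
\[
Cp^2\int_\R\frac{\varphi(s-u)}{1+|u|}\,du\le\frac{Cp^2}{1+s}.
\]
The last inequality follows from \eqref{eq:phi} by splitting the integral at $|u|=s/2$. As $w(s)\le2(1+s)$, the proof is complete.
\end{proof}

The second lemma shows that a block of small Bernoulli factors flattens Lipschitz functions near $1$, even though its transition kernel is purely atomic.

\begin{lemma}\label{lem:reg}
There is an absolute constant $t_0\in(0,1/4]$ with the following property. Let $\nu=\beta_{q_1}\rhd\cdots\rhd\beta_{q_j}$ with $t:=q_1+\cdots+q_j\le t_0$, and let $R\ge\max_i\sqrt{q_i}$. If $f$ is $1$-Lipschitz, then any two slopes of $T_\nu f$ on $[1-R,1+R]$ differ by at most $CR/\sqrt t$.
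\end{lemma}

\begin{proof}
By uniform approximation, we may take $f$ smooth. Since all slopes lie in $[-1,1]$, we may also assume that $\kappa:=R/\sqrt t$ is smaller than a fixed small constant. Put $\eta_0:=\kappa^{4/3}$, and let $x_-<1<x_+$ be the positive solutions of $h(x)=t$.\\

\noindent\textit{Step I: a lower bound on $|F_\nu-1|$}\\
Let $\operatorname{Im}z=\eta\sqrt t$ with $\eta_0\le\eta\le1$, and set
\[
d(z):=\min\Big(1,\frac{|z-x_-|}{\sqrt t},\frac{|z-x_+|}{\sqrt t}\Big)\ge\eta,\qquad X:=\frac{|F_\nu(z)-1|}{\sqrt t}.
\]
We claim that
\begin{equation}\label{eq:X}
X\ge c\sqrt{d(z)}.
\end{equation}
We may assume that $X\le1$. Define $z_j:=z$, $z_{i-1}:=B_{q_i}(z_i)$ and $v_i:=q_i/(z_i-1+q_i)$. Then $z_0=F_\nu(z)$, and
\[
\operatorname{Im}z_{i-1}-\operatorname{Im}z_i=\frac{1-q_i}{q_i}\,|v_i|^2\operatorname{Im}z_i\ge0.
\]
It follows that $X\ge\eta$ and $|v_i|\le R^2/(\eta\sqrt t)\le\kappa^{2/3}\le1/2$. Summing the same identity gives $\sum_i|v_i|^2\le2R^2X/\eta$. Since $|e_{q_i}(z_i)|\le q_i^2+2|v_i|^2$ and $R^2\le t\eta^{3/2}$, formula \eqref{eq:abel} yields
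\[
|h(z_0)-h(z)+t|\le5R^2X/\eta\le5tX\sqrt\eta.
\]
Also $|h(z_0)|\le tX^2$, because $|z_0-1|\le1/2$. Therefore
\begin{equation}\label{eq:hz}
|h(z)-t|\le t\big(X^2+5X\sqrt\eta\big)\le6t.
\end{equation}

The formula $h(z)=(z-1)^2\int_0^1\alpha\,(1+\alpha(z-1))^{-1}d\alpha$ shows that $h$ has no zero in $\C^+$. Its boundary values on $\R\setminus\{0\}$ vanish only at $1$, and $|h|$ tends to infinity at $0$ and at $\infty$. For $t_0$ small enough, \eqref{eq:hz} thus places $z$, as well as $x_\pm$, in the disc of radius $1/4$ about $1$. On this disc $\operatorname{Re}h''\ge c$. The integral representation of divided differences then gives $|h[x_-,x_+,z]|\ge c$. As $x_+-x_-\ge\sqrt t$,
\[
|h(z)-t|=|z-x_-|\,|z-x_+|\,|h[x_-,x_+,z]|\ge c\,t\,d(z).
\]
Comparing with \eqref{eq:hz}, we get $c\,d(z)\le X^2+5X\sqrt{d(z)}$, which implies \eqref{eq:X}.\\

\noindent\textit{Step II: anti-concentration}\\
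Let $|x-1|\le R$, and keep $\eta_0\le\eta\le1$. Since $R\le\kappa^{1/3}\sqrt{t\,d(z)}$ and $\kappa$ is small, \eqref{eq:X} gives $|G_{\nu^x}(z)|\le C/\sqrt{t\,d(z)}$. If $I$ is the closed interval with center $\operatorname{Re}z$ and radius $\eta\sqrt t$, it follows that
\[
\nu^x(I)\le2\eta\sqrt t\,|\operatorname{Im}G_{\nu^x}(z)|\le C\eta/\sqrt{d(z)}.
\]
Consider the intervals of this radius with centers in $\eta\sqrt t\,\mathbb Z$, and order them by the distance from their centers to $\{x_-,x_+\}$. The $i$-th interval has $d(z)\ge c\min(1,i\eta)$, so its mass is at most $C\max(\sqrt{\eta/i},\eta)$. The masses add up to at most $3$, and every set of diameter at most $\eta\sqrt t$ lies in one of the intervals.

Let $U_0,U_1,U_2$ be classically independent with laws $\nu^{x_0},\nu^{x_1},\nu^{x_2}$, where $x_0,x_1,x_2\in[1-R,1+R]$. Summing separately over $i\le1/\eta$ and $i>1/\eta$, we obtain
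\begin{equation}\label{eq:anti}
\begin{aligned}
\Pb\big[|U_0-U_1|\le\eta\sqrt t\big]&\le C\eta\log(e/\eta),\\
\Pb\big[\operatorname{diam}\{U_0,U_1,U_2\}\le\eta\sqrt t\big]&\le C\eta^{3/2}.
\end{aligned}
\end{equation}

\noindent\textit{Step III: smoothing}\\
Let $f_1$ be a mollification of $f$ at scale $\eta_0\sqrt t$, and let $f_2:=f-f_1$. Then $|f_1'|\le1$, $|f_1''|\le C/(\eta_0\sqrt t)$, $|f_2|\le\eta_0\sqrt t$ and $|f_2'|\le2$. Hence
\[
|f_1[u_0,u_1,u_2]|\le\frac C{\max(\eta_0\sqrt t,\operatorname{diam}\{u_0,u_1,u_2\})},\qquad|f_2[u_0,u_1]|\le2\min\Big(1,\frac{\eta_0\sqrt t}{|u_0-u_1|}\Big).
\]
Apply Lemma~\ref{lem:dd}, and use \eqref{eq:anti} at the dyadic scales between $\eta_0$ and $1$. For distinct $x_0,x_1,x_2\in[1-R,1+R]$, this gives
\[
|(T_\nu f_1)[x_0,x_1,x_2]|\le\frac C{\sqrt t},\qquad|(T_\nu f_2)[x_0,x_1]|\le C\eta_0\log^2(e/\eta_0)\le C\kappa.
\]
By the first bound, the slopes of $T_\nu f_1$ on $[1-R,1+R]$ differ by at most $CR/\sqrt t=C\kappa$. By the second, so do those of $T_\nu f_2$.
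\end{proof}

\begin{lemma}\label{lem:sum}
Let $q_1,\dots,q_j\in(0,m]$ and $\sigma_k:=q_1+\cdots+q_k$. Then
\[
\sum_{k=1}^jq_k^2\sqrt{\frac m{\sigma_k}}\log\frac{e\sigma_k}{q_k}\le4m^2+2\sum_{k=1}^jq_k^2.
\]
\end{lemma}

\begin{proof}
If $\sigma_k\le m$, the inequality $\log(eu)\le u$ bounds the $k$-th term by $mq_k$. These terms add up to at most $m^2$. If $\sigma_k>m$, then
\[
\log\frac{e\sigma_k}{q_k}=2\log\frac{\sigma_k}m+\log\frac{em^2}{\sigma_kq_k}\le2\sqrt{\frac{\sigma_k}m}+\frac{m^2}{\sigma_kq_k}.
\]
So the $k$-th term is at most $2q_k^2+m^{5/2}q_k\sigma_k^{-3/2}$. Finally, treating the first such index separately,
\[
\sum_{\sigma_k>m}q_k\sigma_k^{-3/2}\le m^{-1/2}+\int_m^\infty u^{-3/2}\,du=3m^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
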